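\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\Einf}{\ensuremath{\mathrm{EMB}^{\infty}}}
\newcommand{\Eloc}{\ensuremath{\mathrm{EMB}^{\mathrm{loc}}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Thr}{\mathit{Th}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\depth}{\mathrm{depth}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\emb}{\mathcal{E}}
\newcommand{\Lin}{\widetilde{F}}
\newcommand{\GSAT}{\textsc{Gap-Sat}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Approximability of Virtual Network Embedding with Replica Selection:\\
The Role of the Replication Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Embedding a virtual cluster in a tree network with minimum bandwidth footprint
is NP-hard once the input data is replicated. Fuerst, Pacut and Schmid proved
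this even for two replicas per chunk. We ask how far their hardness results
can be strengthened.

Suppose that each machine processes at most one chunk, and that either the
links are uncapacitated or every chunk must be processed where it is stored.
The second case covers the instances of their reductions. On arbitrary trees,
we compute a $(1+\varepsilon)$-approximation in time
$r^{O(1/\varepsilon)}N^{O(1)}$, where $r\ge2$ bounds the number of replicas
per chunk and $N$ is the input size.

This is nearly optimal, already on trees of height two. Unless 3-SAT with $m$
clauses can be solved in time $2^{m^{1-\Omega(1)}}$, the exponent
$1/\varepsilon$ cannot be lowered to $(1/\varepsilon)^{1-\eta}$ for any
$\eta>0$, even for $r=2$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the dependence
on $r$ cannot be removed.
\end{abstract}

\section{Introduction}

Batch-processing jobs such as MapReduce~\cite{mapreduce} run on many virtual
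machines, and their running time is predictable only if the network between
these machines is reserved as well. Such a reservation is called a
\emph{virtual cluster}~\cite{oktopus}. The provider decides where the machines
run. Since the file system keeps several copies of each data chunk, the
provider also decides which copy is read. Both decisions affect the total
reserved bandwidth, the \emph{footprint}.

Fuerst, Pacut and Schmid~\cite{source} showed that minimizing the footprint is
NP-hard on trees of height three, and that it remains so with two replicas per
chunk. For exact optimization, then, two replicas are as hard as any number.
Their result does not say how close to the optimum one can get, or whether the
number of replicas matters for that question.

\textbf{Our Contributions.} We answer both questions in two settings, with at
most one chunk per machine in each. In the first, links are uncapacitated and
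chunks may be read remotely. In the second, links have arbitrary capacities
and chunks are read locally, as both reductions of~\cite{source} enforce.
Below, $r\ge 2$ is the replication factor and $N$ is the input size.

\begin{enumerate}
\item We give a deterministic $(1+\varepsilon)$-approximation with running
time $r^{O(1/\varepsilon)}N^{O(1)}$ (Theorem~\ref{thm:alg}). It works on
arbitrary trees, allows idle machines, and respects capacities exactly. For
fixed $r$ it reaches the ratio $1+1/\log N$ in polynomial time.

\item We strengthen the two-replica hardness almost up to this limit. Assume
that 3-SAT with $m$ clauses cannot be solved in time $2^{m^{1-\Omega(1)}}$.
Then for $r=2$ and any $\eta\in(0,1)$, the ratio $1+1/(\log N)^{1+\eta}$ is
out of reach in polynomial time, and no scheme runs in time
$2^{(1/\varepsilon)^{1-\eta}}N^{O(1)}$ (Theorem~\ref{thm:two}).

\item For unbounded $r$, no scheme runs in time $f(\varepsilon)N^{O(1)}$ unless
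$\mathrm{FPT}=\mathrm{W}[1]$. Under the assumption on 3-SAT, none runs in time
$2^{\mathrm{poly}(1/\varepsilon)}N^{O((1/\varepsilon)^{1-\eta})}$
(Theorem~\ref{thm:many}).
\end{enumerate}

Thus, unless $\mathrm{FPT}=\mathrm{W}[1]$, bounding the replication factor
does make approximation easier. All these lower bounds hold on uncapacitated
trees of height two.

\section{Model}\label{sec:model}

We use the model of~\cite{source}. We first explain which feature of it makes
approximation difficult, and then fix the notation.

\subsection{Background and Practical Motivation}

File systems typically keep two or three copies of a chunk, while a datacenter
has very many servers. A running time whose exponential part depends only on
$r$ and $\varepsilon$ is therefore much preferable to $N^{O(1/\varepsilon)}$.

Machines that share a subtree save bandwidth, so good embeddings form crowds.
Only a few disjoint subtrees can hold a large share of the data, and crowds in
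these can be guessed. But idle machines, and machines that read remotely, can
crowd in any of up to $N$ subtrees that hold little data. Where they go affects
which replicas should be read. Our main task is to select replicas well without
knowing the location of these crowds.

\subsection{Fundamental Parts}

\textbf{\emph{The Substrate Network.}} The substrate is a tree $T$. Its leaves
are the \emph{servers}, and each can host one virtual machine. A link $e$ has
length one and capacity $\capa(e)\ge0$, possibly infinite. Once $T$ is rooted,
the \emph{uplink} of a vertex is the link to its parent.

\textbf{\emph{The Input Data.}} There are $\tau$ chunk types. Each has between
$1$ and $r$ replicas, stored on given servers. A server may store replicas of
several types, and is \emph{empty} if it stores none. A \emph{selection} picks
one replica of every type.

\textbf{\emph{The Virtual Network.}} There are $n\ge\tau$ virtual machines,
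called \emph{nodes}. An \emph{embedding} $\emb$ consists of a set $X$ of $n$
servers that host the nodes, a selection, and a matching that assigns every
selected replica to its own node. Matched nodes are \emph{active}, and the
others are \emph{idle}. Bandwidth $b_1$ is reserved on the \emph{access path}
from each selected replica to its node, and bandwidth $b_2$ between each pair
of nodes. Both are nonnegative integers. An embedding is \emph{local} if all
access paths have length zero.

\subsection{Optimization Objective}

Let $x_e$ be the number of nodes below link $e$, and let $f_e$ be the number of
access paths through $e$. The load of $e$ and the footprint are
\[
\mathrm{load}(e)=b_1f_e+b_2\,x_e(n-x_e),\qquad
F(\emb)=\sum_e \mathrm{load}(e).
\]
Neither depends on the root. An embedding is \emph{feasible} if
$\mathrm{load}(e)\le\capa(e)$ for all $e$.

\subsection{Approximation problems}\label{sec:problems}

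We minimize $F$ in two settings, and write $\OPT$ for the minimum.
\begin{itemize}
\item In \Einf, all capacities are infinite and all embeddings are allowed.
\item In \Eloc, capacities are arbitrary and only feasible local embeddings
are allowed.
\end{itemize}
If every server stores at most one replica and $b_1\ge(n-1)b_2$, then requiring
locality loses nothing (Locality Lemma, Lemma~\ref{lem:local}). Both reductions
of~\cite{source} produce such instances. When capacities and remote access are
combined without restriction, no approximation is possible unless
$\mathrm{P}=\mathrm{NP}$; see the remark at the end of Section~\ref{sec:two}.

An \emph{approximation scheme} receives an instance of size $N$ and a rational
$\varepsilon\in(0,1]$. It returns an allowed embedding of footprint at most
$(1+\varepsilon)\OPT$, or reports correctly that none is allowed. Logarithms
are binary. Our quantitative lower bounds use the following assumption.

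\medskip\noindent\textbf{Hypothesis H.} \emph{There is no $\eta>0$ such that
3-SAT with $m$ clauses can be decided in time $O(2^{m^{1-\eta}})$.}
\medskip

We assume neither the Exponential Time Hypothesis nor its gap version;
see~\cite{sh} for weaker hypotheses of the kind used here.

We need the quasilinear PCP theorem~\cite{bs,dinur}, combined with the
linear-size degree reduction of~\cite{py}. It provides constants $\delta>0$ and
$B$ and a polynomial-time reduction with the following properties. A 3-CNF
formula with $m_0$ clauses is mapped to one with $m\le m_0(\log m_0)^{O(1)}$
clauses, in which every variable occurs in at most $B$ clauses. If the input is
satisfiable, so is the output. Otherwise, every assignment violates at least
$\delta m$ clauses of the output.

We call the task of distinguishing these two kinds of formulas \GSAT. Repeating
literals, we give every clause exactly three. Under Hypothesis~H, \GSAT{} has
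no algorithm with running time $2^{O(m^{1-\eta})}$ for any $\eta>0$.

\section{Approximation of problem with $r$ replicas of each type}\label{sec:alg}

For a fixed selection, the best embedding can be found in polynomial time
(Completion Lemma, Lemma~\ref{lem:dp}). It therefore suffices to produce a
short list of selections that contains a good one. We obtain each selection
from a minimum-cost flow in which some nodes are left unplaced. These
\emph{reserved} nodes stand for the crowds whose location we do not know.

\textbf{Construction.} Let $k=\lceil 64/\varepsilon\rceil$. If $n<k$, we try
all of the at most $r^k$ selections. Otherwise, put
$\theta=\lceil n/k\rceil\le 2n/k$. We try every inner vertex of $T$ as the
root, and proceed as follows.

\begin{enumerate}
\item \emph{Tree Partition:} The Partition Lemma (Lemma~\ref{lem:partition})
gives a set $K$ of at most $2rk$ \emph{terminals}. It contains the root and is
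closed under lowest common ancestors. The components of $T-K$ are the
\emph{regions}. A region stores fewer than $\theta$ replicas. It is adjacent to
one \emph{top} terminal above it and at most one \emph{bottom} terminal below
it. The number of regions may be large.

For a non-root terminal $t$, let $\sigma_t$ be the set of links between $t$ and
the next terminal above it. We call $t$ a \emph{successor} of that terminal.

\item \emph{Guesses:} A \emph{profile} assigns a nonnegative integer to every
non-root terminal. The value of a terminal must be at least the sum over its
successors, and the sum over the successors of the root must be at most $k$.

A \emph{reservation} is a vector $\rho$ of nonnegative integers with sum
$|\rho|\le k$. It has one coordinate $\rho_t$ per terminal and, for \Einf{}
only, one further coordinate $\rho_I$.

We try all pairs of profiles $p,q$ and all reservations $\rho$.

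\item \emph{Server Prices:} For a server $s$ let
\[
h(s)=\theta\sum_t p_t\,|\sigma_t|,\qquad
c(s)=b_2\bigl(n\cdot\depth(s)-2h(s)\bigr).
\]
The sum is over the non-root terminals on the path from $s$ to the root,
including $s$ if it is a terminal.

\item \emph{Flow Network:} The network contains the vertices of $T$, a vertex
of supply $1$ for every type, and a source $I$ of idle nodes. For every server
$s$ it has a vertex $\hat s$ and an arc $I\to\hat s$. Unless stated otherwise,
arcs have cost $0$ and capacity $n$.

For \Einf, each type has an arc to every server that stores it. Each link
becomes two opposite arcs of cost $b_1$. For every server $s$ there is an arc
$s\to\hat s$, and an arc of capacity $1$ and cost $c(s)$ from $\hat s$ to a new
sink. Each terminal $t$ has demand $\theta\rho_t$, the vertex $I$ has supply
$n-\tau-\theta\rho_I$, and the sink has demand $n-\theta|\rho|$.

For \Eloc, each type has an arc to $\hat s$ for every server $s$ that stores
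it. For every server there is an arc $\hat s\to s$ of capacity $1$ and cost
$c(s)$. Each link $e$ becomes an arc towards the root. Its capacity is the
largest integer $x\le n/2$ with $b_2x(n-x)\le\capa(e)$. In addition, the flow
on the uplink of a non-root terminal $t$ must lie in
$[\theta q_t,\theta(q_t+1)]$. Each terminal $t$ has supply $\theta\rho_t$, the
vertex $I$ has supply $n-\tau-\theta|\rho|$, and the root also has demand $n$.

In both networks, a flow \emph{uses} a server $s$ if one unit leaves $\hat s$.

\item \emph{Completion:} If the network has a feasible flow, we compute its
canonical minimum-cost flow $\varphi_\rho$ (Monotonicity Lemma,
Lemma~\ref{lem:mono}). This flow is integral, so the arcs leaving the types
define a selection. We complete the selection optimally, if possible, by the
Completion Lemma.
\end{enumerate}
The output is the best embedding found. If none is found, we report
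infeasibility.

\textbf{Proof of correctness of construction.} Suppose the instance is
feasible. Fix an optimal embedding $\emb^*$, with server set $X^*$ and link
counts $x^*_e$. Choose as the root a centroid of $X^*$, so that
$x^*_e\le n/2$ for every link. Since $n\ge3$, this is an inner vertex. With
$e_t$ denoting the uplink of $t$, choose
\[
p_t=\Bigl\lfloor\frac{1}{\theta|\sigma_t|}\sum_{e\in\sigma_t}x^*_e\Bigr\rfloor,
\qquad q_t=\lfloor x^*_{e_t}/\theta\rfloor .
\]
The successors $t'$ of a terminal $t$ lie in the subtrees of different children
of $t$, because $K$ is closed under lowest common ancestors. Also, $x^*_e$ does
not decrease towards the root. Hence
$\sum_{t'}q_{t'}\le\sum_{t'}p_{t'}\le q_t\le p_t$. At the root, both sums are
at most $n/\theta\le k$. So $p$ and $q$ are profiles. We fix this root and
these profiles for the rest of the section.

The \emph{linearized footprint} of an embedding with server set $X$ is
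\[
\Lin(\emb)=b_1\sum_e f_e+\sum_{s\in X}c(s).
\]
It ignores all savings from crowding inside regions. The next lemma shows that
these savings can nevertheless be kept. We prove it in
Sections~\ref{sec:res-inf} and~\ref{sec:res-loc}.

\begin{lemma}[Reservation Lemma]\label{lem:res}
There is a reservation $\rho$ such that $\varphi_\rho$ exists and its selection
is that of an allowed embedding $\emb$, with server set $X$, for which
\begin{enumerate}
\item[(a)] $\Lin(\emb)\le\Lin(\emb^*)$, and
\item[(b)] every region contains at most $7\theta$ servers of $X^*\setminus X$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:alg}
\Einf{} and \Eloc{} have deterministic approximation schemes that run in time
$r^{O(1/\varepsilon)}N^{O(1)}$ on instances with at most $r\ge2$ replicas of
each type. The hidden constants are absolute.
\end{theorem}

\begin{proof}
\emph{Running time.} A profile is determined by the excess of each value over
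the sum of its successors' values. These excesses are nonnegative and add up to
at most $k$. So a profile, like a reservation, is described by at most $2rk+1$
nonnegative integers with sum at most $k$. There are at most
\[
\binom{2rk+1+k}{k}\le\bigl(\mathrm{e}(2r+2)\bigr)^k\le(9r)^k
\]
such vectors. We thus solve at most $N(9r)^{3k}$ flow and completion problems,
each in time polynomial in $N$.

\emph{Footprint.} The output is at least as good as the embedding $\emb$ of the
Reservation Lemma, so it suffices to bound $F(\emb)$. Let
\[
\Lambda=\sum_e x^*_e=\sum_{s\in X^*}\depth(s).
\]
Since $x^*_e\le n/2$, we have $b_2n\Lambda\le2\,\OPT$.

Let $H(s)$ be the sum of $x^*_e$ over the path from $s$ to the root. For a
region $P$, let $\Lambda_P$ be the sum of $x^*_e$ over the uplinks of the
vertices of $P$. Then $\sum_P\Lambda_P\le\Lambda$. The path from a server
$s\in P$ to the root consists of uplinks of vertices of $P$, followed by entire
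sets $\sigma_t$. By the choice of $p$,
\begin{equation}\label{eq:price}
0\le H(s)-h(s)\le\theta\cdot\depth(s)+\Lambda_P .
\end{equation}
If $s$ is a terminal, the same holds without the term $\Lambda_P$.

By concavity, $x_e(n-x_e)\le x^*_e(n-x^*_e)+(n-2x^*_e)(x_e-x^*_e)$. Moreover,
\[
b_2\sum_e(n-2x^*_e)\,x_e
=\sum_{s\in X}\bigl(c(s)-2b_2(H(s)-h(s))\bigr),
\]
and likewise for $X^*$. Summing over the links gives
\[
F(\emb)-F(\emb^*)\le\Lin(\emb)-\Lin(\emb^*)
+2b_2\sum_{s\in X^*}(H(s)-h(s))-2b_2\sum_{s\in X}(H(s)-h(s)).
\]
By (a), (b) and~\eqref{eq:price}, the right-hand side is at most
\[
2b_2\sum_{s\in X^*\setminus X}(H(s)-h(s))
\le2b_2\Bigl(\theta\Lambda+7\theta\sum_P\Lambda_P\Bigr)
\le16\,b_2\theta\Lambda\le\frac{64}{k}\,\OPT\le\varepsilon\,\OPT.\qedhere
\]
\end{proof}

In particular, for every constant $C\ge1$, the ratio $1+\log r/(C\log N)$ is
attained in polynomial time.

\subsection{Reservations with remote access}\label{sec:res-inf}

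\begin{proof}[Proof of Lemma~\ref{lem:res} for \Einf]
Consider a server $s\in X^*$ in a region $P$. If its node is idle in $\emb^*$,
the \emph{port} of $s$ is $I$. If its node reads a replica stored outside $P$,
the port of $s$ is the terminal through which the access path enters $P$.
Otherwise $s$ has no port. In each region, at most three ports occur, and fewer
than $\theta$ servers of $X^*$ have no port.

Put $\gamma(s)=c(s)$ if the port of $s$ is $I$, and
$\gamma(s)=c(s)+b_1\dist(t,s)$ if it is a terminal $t$.

Let $R\subseteq X^*$ be a set of servers with ports, of which exactly
$\theta\rho_u$ have port $u$, for every $u$. Then $|\rho|\le n/\theta\le k$,
and the network for $\rho$ is feasible. Indeed, take the flow that represents
$\emb^*$ in the network with zero reservation. For $s\in R$, delete the unit
that uses $s$ if the node is idle, and stop that unit at the port of $s$
otherwise. This shows
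\begin{equation}\label{eq:trunc}
\mathrm{cost}(\varphi_\rho)\le\Lin(\emb^*)-\sum_{s\in R}\gamma(s).
\end{equation}

We grow $R$, starting from $R=\emptyset$ and $\rho=0$. Call a server of $X^*$
\emph{missed} if it is neither in $R$ nor used by the current flow
$\varphi_\rho$. While some region contains $\theta$ missed servers with the
same port $u$, we add them to $R$ and increase $\rho_u$ by one. This happens at
most $k$ times.

Each step lowers the net demand of the sink by $\theta$ and raises that of $u$
by $\theta$. By the Monotonicity Lemma, no arc entering the sink gains flow.
So the set of used servers only shrinks, and $\varphi_\rho$ never uses a server
of $R$.

At the end, decompose $\varphi_\rho$ into paths and discard any cycles, which
have nonnegative cost. Exactly $\theta\rho_t$ paths end at a terminal $t$, and
they all start at types. Extend them to the servers of $R$ with port $t$, one
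each. Put idle nodes on the servers of $R$ with port $I$. Together with the
servers used by $\varphi_\rho$, this gives an embedding $\emb$ on $n$ distinct
servers, with the selection of $\varphi_\rho$.

We have $\Lin(\emb)\le\mathrm{cost}(\varphi_\rho)+\sum_{s\in R}\gamma(s)$, so
\eqref{eq:trunc} yields~(a). The servers of $X^*\setminus X$ are the missed
ones. A region has fewer than $\theta$ of them for each port and fewer than
$\theta$ without a port, which yields~(b).
\end{proof}

\subsection{Reservations with capacities}\label{sec:res-loc}

With capacities, an unused server may be blocked by other nodes of its region.
We therefore reserve numbers of nodes rather than particular servers, and make
room for them by an exchange.

\begin{proof}[Proof of Lemma~\ref{lem:res} for \Eloc]
An integral flow in the network with zero reservation describes a local
embedding, and its cost is $\Lin$. This embedding is feasible, since $x(n-x)$
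increases on $[0,n/2]$. By the choice of the root and of $q$, the embedding
$\emb^*$ is described by such a flow $\varphi^*$.

\emph{Choosing the reservation.} We keep a multiple $m_P$ of $\theta$ for every
region $P$, initially zero. We let $\theta\rho_t$ be the sum of $m_P$ over the
regions with top terminal $t$. Let $W_P$ be the number of empty servers of $P$
used by $\varphi^*$.

As long as $m_P\le W_P$ for all $P$, we have $|\rho|\le k$ and the network for
$\rho$ is feasible. To see this, choose $m_P$ of these servers in each region,
and delete their units from $\varphi^*$ between $I$ and the top terminal. The
flow on the uplinks of terminals is unchanged, so the lower bounds still hold.

Let $D_P$ be $W_P$ minus the number of empty servers of $P$ used by the current
flow $\varphi_\rho$. While some region has $D_P\ge m_P+3\theta$, we increase
its $m_P$ by $\theta$. This preserves $m_P\le W_P$, so the process stops.

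Each step lowers the net demand of a terminal and raises that of $I$. By the
Monotonicity Lemma, no arc leaving $I$ gains flow. An empty server can only be
used by a unit from $I$, so no $D_P$ ever decreases. At the end, therefore,
\begin{equation}\label{eq:window}
D_P<m_P+3\theta\ \text{ for all }P,\qquad
D_P\ge m_P+2\theta\ \text{ whenever }m_P>0 .
\end{equation}

\emph{Comparing the two flows.} Write $\varphi=\varphi_\rho$ and fix a region
$P$. The links with an endpoint in $P$ form a tree. Its leaves are the servers
of $P$, the top terminal, and the bottom terminal if there is one. On these
links, $\varphi^*-\varphi$ is conserved at every inner vertex. Decompose it
conformally (see Section~\ref{sec:lemmas}) into unit paths between leaves.

Each server used only by $\varphi^*$ starts one path, and each server used only
by $\varphi$ ends one. No other server is an endpoint. The bottom terminal is
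an endpoint of at most $\theta$ paths, because both flows obey the same bounds
on its uplink.

Call a path \emph{bad} if one of its endpoints is the bottom terminal or a
nonempty server. There are at most $2\theta$ bad paths. Every other path leads
\begin{enumerate}
\item[(i)] from an empty server to an empty server,
\item[(ii)] from an empty server to the top terminal, or
\item[(iii)] from the top terminal to an empty server.
\end{enumerate}
Let $n_2$ and $n_3$ count the paths of kinds (ii) and (iii). They cross the
topmost link in opposite directions, so $n_2=0$ or $n_3=0$.

Now $D_P$ is the number of paths that start at an empty server minus the number
that end at one. A bad path has at most one such endpoint. Hence
$|D_P-(n_2-n_3)|\le2\theta$. If $m_P>0$, then \eqref{eq:window} gives
$n_2\ge D_P-2\theta\ge m_P$. If $n_2>0$, it gives
$n_2\le D_P+2\theta<m_P+5\theta$. So in all cases
\[
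m_P\le n_2\le m_P+5\theta .
\]

\emph{The exchange.} In every region, pick all paths of kind (i) and $m_P$
paths of kind (ii). Extend each picked path to $I$ at each of its server
endpoints $s$, along $I\to\hat s\to s$. These arcs are traversed forwards at
the start of a path and backwards at its end. Since $s$ is empty, this agrees
with the sign of $\varphi^*-\varphi$ on them. Let $\psi$ be the sum of the
extended paths.

On every arc, both $\varphi+\psi$ and $\varphi^*-\psi$ lie between $\varphi$
and $\varphi^*$, so they obey all bounds. The flow $\psi$ sends $\theta\rho_t$
units from $I$ to each terminal $t$. Hence $\varphi^*-\psi$ is feasible for the
reservation $\rho$, and $\varphi+\psi$ is feasible for the zero reservation.

Let $\emb$ be the embedding described by $\varphi+\psi$. It has the selection
of $\varphi$, as $\psi$ avoids the types. The optimality of $\varphi$ gives
$\mathrm{cost}(\varphi)\le\mathrm{cost}(\varphi^*-\psi)$. Equivalently,
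$\mathrm{cost}(\varphi+\psi)\le\mathrm{cost}(\varphi^*)$, which is~(a).

A server of $X^*\setminus X$ in $P$ starts a path that was not picked. This is
one of at most $2\theta$ bad paths, or one of at most $5\theta$ remaining paths
of kind (ii). This proves~(b).
\end{proof}

\section{Hardness of approximation with multiple replicas allowed}\label{sec:many}

Our lower bounds use \emph{rack instances}. The tree has height two, and the
children of the root are called \emph{racks}. There are no capacities, each
server stores at most one replica, $n=\tau$, $b_2=1$ and $b_1=n$. By the
Locality Lemma, a rack instance has the same optimum in \Einf{} and in \Eloc,
so the bounds apply to both problems.

A local embedding of a rack instance is just a selection. If it selects $x_i$
replicas in rack $i$, its footprint is
\begin{equation}\label{eq:rack}
n(n-1)+\sum_i x_i(n-x_i)=2n^2-n-Q,\qquad\text{where } Q=\sum_i x_i^2 .
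\end{equation}

We reduce from systems of $J\ge2$ constraints over Boolean variables. A
constraint has $w$ \emph{positions}, each holding a variable, with repetitions
allowed. It comes with an explicit table, whose \emph{rows} are the allowed
assignments to its variables. If we choose one row per constraint, a variable
is \emph{in conflict} when it receives both values. Let $D$ be the smallest
possible number of variables in conflict. The system is satisfiable if and only
if $D=0$.

\textbf{Construction.} Order the positions of each variable cyclically, and let
$o^+$ be the position that follows $o$.
\begin{enumerate}
\item \emph{Chunk Types:} Every constraint has $2w$ \emph{private} types. Every
position $o$ has two types, $(o,0)$ and $(o,1)$. Thus $n=4wJ$.

\item \emph{Chunk Distribution:} Every row of every constraint gets a rack with
$4w$ servers. The rack stores the private types of the constraint. For each
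position $o$ of the constraint, it also stores $(o,v)$ and $(o^+,1-v)$, where
$v$ is the value of $o$ in the row. These $4w$ types are distinct, because a
row gives one value to each variable.

\item \emph{Threshold:} We set $\Thr=2n^2-n-4wn$.
\end{enumerate}
If some type receives no replica, the system is unsatisfiable, by the first
part of the next proof. We then reject it at once. So we may assume that the
construction yields a rack instance.

\textbf{Proof of correctness of construction.}

\begin{lemma}\label{lem:table}
If the system is satisfiable, then $\OPT\le\Thr$. Otherwise,
$\OPT>\bigl(1+\frac{D}{32wJ^2}\bigr)\Thr$.
\end{lemma}

\begin{proof}
A satisfying assignment picks one rack per constraint. Suppose a position $o$
has value $v$. Then $(o,v)$ is stored in the picked rack of the constraint of
$o$, and $(o,1-v)$ in that of the preceding position. So the $J$ picked racks
store all $4wJ$ types, each exactly once. This selection has $Q=4wn$ and
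footprint $\Thr$.

Now take any selection, and pick the fullest rack of each constraint. Two racks
of the same constraint together store at most $6w$ types. So every rack that is
not picked has $x_i\le3w$.

The picked rows put at least $D$ variables in conflict. Each of these has a
position $o$ with some value $v$ such that $o^+$ has value $1-v$. Then
$(o^+,v)$ is stored in no picked rack. Hence at least $D$ replicas are selected
in racks that are not picked. By~\eqref{eq:rack},
\[
F-\Thr=\sum_i x_i(4w-x_i)\ge wD .
\]
The claim follows from $\Thr<2n^2=32w^2J^2$.
\end{proof}

\begin{theorem}\label{thm:many}
Consider rack instances with no bound on the number of replicas.
\begin{enumerate}
\item[(a)] Unless $\mathrm{FPT}=\mathrm{W}[1]$, no approximation scheme runs in
time $f(\varepsilon)N^{O(1)}$ for a computable $f$.
\item[(b)] Under Hypothesis H, no approximation scheme runs in time
$2^{(1/\varepsilon)^a}N^{O((1/\varepsilon)^{1-\eta})}$, for any constants
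$a\ge1$ and $\eta\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We reduce from the W[1]-hard problem of finding a clique of size $j\ge3$ in
a graph $G=(V,E)$. Encode the vertices by distinct Hadamard codewords of length
$\ell\le2|V|$. Any two of them differ in $\ell/2$ places. Take $j$ blocks of
$\ell$ variables, and one constraint for each pair of blocks. Its rows are the
encodings of ordered pairs of adjacent vertices. So $J=\binom j2$ and
$w=2\ell$.

If $G$ has a $j$-clique, the system is satisfiable. If not, every choice of
rows gives two different codewords to some block, so $D\ge w/4$. By
Lemma~\ref{lem:table}, a $(1+\varepsilon)$-approximation with
$\varepsilon=1/(128J^2)$ distinguishes the two cases. The instance has
polynomial size, and $\varepsilon$ depends only on $j$.

(b) Take a \GSAT{} formula with $m$ clauses and an integer $1\le g\le m/2$.
Split the clauses into $J=\lceil m/g\rceil\le2m/g$ groups of $g$, repeating a
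clause to fill the last group. Each group is a constraint with $w=3g$
positions. Its rows are its at most $7^g$ satisfying assignments.

Suppose the formula is unsatisfiable, and choose any rows. Give each variable
that is not in conflict its value, and set the others arbitrarily. Every
violated clause contains a variable in conflict, so $D\ge\delta m/B$. By
Lemma~\ref{lem:table}, accuracy $\varepsilon=\delta g/(384Bm)$ decides \GSAT.

For large $m$, set $g=\lceil m^{1-1/(2a)}\rceil$. The instance is built in time
$2^{O(g)}$, and $1/\varepsilon=O(m^{1/(2a)})$. The logarithm of the total
running time is
\[
O\bigl(m^{1/2}+g\cdot m^{(1-\eta)/(2a)}\bigr)=O\bigl(m^{1-\eta/(2a)}\bigr),
\]
which contradicts Hypothesis~H.
\end{proof}

Since $r\le N$, part (b) shows that the exponent of $r$ in
Theorem~\ref{thm:alg} is nearly optimal, even if a further factor
$2^{\mathrm{poly}(1/\varepsilon)}$ is allowed.

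\subsection{Hardness of approximation with two replicas of each type}\label{sec:two}

The private types above have one replica per row. For two replicas we need a
different gadget.

\textbf{Construction.} Given a \GSAT{} formula with $m$ clauses, let $G=(V,E)$
be its usual conflict graph. The vertices are the $3m$ occurrences of literals.
Two are adjacent if they share a clause or are complementary. All degrees are
at most $d=3B+2$. The independence number $\alpha(G)$ is the largest number of
clauses that can be satisfied together. Let $L=\lceil3d^2/\delta\rceil$.

\begin{enumerate}
\item \emph{Tree Construction:} Every vertex $v$ has two racks, $A_v$ and
$A'_v$. Each replica gets its own server.

\item \emph{Chunk Distribution:} Every vertex $v$ has $L$ \emph{bulk} types,
stored in both $A_v$ and $A'_v$, and one type stored only in $A'_v$. Every edge
$uv$ has one type, stored in $A_u$ and $A_v$. Thus $n=3m(L+1)+|E|=O(m)$.

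\item \emph{Threshold:} We set $Q_0=3m(L^2+1)+2L|E|$ and
$\Thr=2n^2-n-Q_0-2Lm$.
\end{enumerate}

\textbf{Proof of correctness.}

\begin{lemma}\label{lem:two}
There is a constant $\kappa>0$ such that $\OPT\le\Thr$ if the formula is
satisfiable, and $\OPT>(1+\kappa/m)\Thr$ otherwise.
\end{lemma}

\begin{proof}
Let $h_v\le d$ be the number of edge types selected in $A_v$. For fixed $h$,
the value $Q$ is a convex function of the numbers of bulk types selected in the
racks $A_v$. So some maximizer of $Q$ selects either all or none of the bulk
types of $v$ in $A_v$, for every $v$. For any such selection, let $U$ be the
set of vertices with none. Then
\begin{align*}
Q&=\sum_{v\notin U}\bigl((L+h_v)^2+1\bigr)+\sum_{v\in U}\bigl(h_v^2+(L+1)^2\bigr)\\
&=3m(L^2+1)+\sum_v h_v^2+2L\Bigl(|U|+\sum_{v\notin U}h_v\Bigr).
\end{align*}
Let $e(U)$ count the edges inside $U$. For given $U$, the largest value of
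$\sum_{v\notin U}h_v$ is $|E|-e(U)$. Also, $\max_U(|U|-e(U))=\alpha(G)$,
because removing one endpoint of each edge inside $U$ leaves an independent
set. Finally, $0\le\sum_v h_v^2\le3md^2\le L\delta m$. Therefore
\[
Q_0+2L\alpha(G)\le\max Q\le Q_0+2L\alpha(G)+L\delta m .
\]
If $\alpha(G)=m$, then $\OPT\le\Thr$ by~\eqref{eq:rack}. If
$\alpha(G)\le(1-\delta)m$, then $\OPT\ge\Thr+L\delta m$. The claim follows
from $\Thr<2n^2=O(m^2)$.
\end{proof}

\begin{theorem}\label{thm:two}
Assume Hypothesis H, and let $\eta\in(0,1)$. On rack instances with at most two
replicas of each type,
\begin{enumerate}
\item[(a)] no approximation scheme runs in time
$2^{O((1/\varepsilon)^{1-\eta})}N^{O(1)}$, and
\item[(b)] no polynomial-time algorithm has ratio $1+1/(\log N)^{1+\eta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:two}, such a scheme with $\varepsilon=\kappa/m$ decides
\GSAT{} in time $2^{O(m^{1-\eta})}$.

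(b) Add empty servers until $\log N\ge(m/\kappa)^{1/(1+\eta)}$. There are no
idle nodes, so no local embedding uses them, and $\OPT$ is unchanged. The ratio
is now at most $1+\kappa/m$. Hence the algorithm decides \GSAT{} in time
$N^{O(1)}=2^{O(m^{1/(1+\eta)})}$.
\end{proof}

The reduction itself loses only a constant factor in the exponent. A scheme
with running time $2^{o(1/\varepsilon)}N^{O(1)}$ for two replicas would decide
\GSAT{} in time $2^{o(m)}$.

\medskip\noindent\textbf{Remark.} Theorem~\ref{thm:alg} needs some restriction
on the model, because with both capacities and remote access even feasibility
is NP-hard. Take a cubic graph with $\nu$ vertices and a target size $j$ for an
independent set. Let $n=\tau=2\nu+j+1$ and $b_1=b_2=1$. Each vertex gets a rack
with uplink capacity $3(n-3)$ and three servers, which store its three edges as
types. One more server stores all remaining types. Other links are
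uncapacitated.

A feasible embedding fills at least $j$ racks. No access path can enter a full
rack, so its nodes process its three edges. The full racks thus form an
independent set. Conversely, given an independent set of size $j$, fill its
racks and select their edges there. Put two nodes in every other rack and one
on the extra server. With the matching from the proof of Lemma~\ref{lem:dp},
each other rack has uplink load at most $2(n-2)+2\le3(n-3)$.

\section{The Helper Lemmas}\label{sec:lemmas}

\begin{lemma}[Locality Lemma]\label{lem:local}
Suppose that every server stores at most one replica and $b_1\ge(n-1)b_2$.
Then every embedding can be made local without increasing the load of any link.
\end{lemma}

\begin{proof}
For every access path of positive length, draw an arrow from the server of the
replica to the server of the node. In- and outdegrees are at most one, so the
arrows form disjoint paths and cycles. Every server on them hosts a node,
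except possibly the first server of a path. The last server of a path stores no
selected replica.

Whenever the first server of a path hosts no node, move the node of the last
server there. Now every selected replica shares its server with a node, and we
match the two.

If a moved node crosses a link $e$, then so does one of the access paths along
its path of arrows. Hence $x_e$ changes by at most $f_e$, and $b_2x_e(n-x_e)$
grows by at most $b_2(n-1)f_e\le b_1f_e$. The term $b_1f_e$ disappears from the
load.
\end{proof}

\begin{lemma}[Completion Lemma]\label{lem:dp}
In \Einf{} and in \Eloc, the best allowed embedding with a given selection can
be found in polynomial time, if one exists.
\end{lemma}

\begin{proof}
We use dynamic programming, as in~\cite{icnp,tcs}. Let $y_e$ and $z_e$ count
the selected replicas and the active nodes below $e$. Every matching has
$f_e\ge|y_e-z_e|$. Matching greedily from the leaves upwards attains equality
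on all links at once, since no subtree is left with both an unmatched replica
and an unmatched active node. So the load of $e$ depends only on $(x_e,z_e)$.

For each subtree and each pair $(x,z)$, we store the smallest total load of its
links and its uplink. A server allows the pairs $(0,0)$, $(1,0)$ and $(1,1)$.
The tables of children are combined one at a time by adding pairs, and the root
requires $(n,\tau)$. For \Eloc, we discard the entries with $z_e\ne y_e$ or
with load above $\capa(e)$.
\end{proof}

\begin{lemma}[Partition Lemma]\label{lem:partition}
Let $T$ be rooted and $\theta=\lceil n/k\rceil$. In polynomial time we can find
a set $K$ of at most $2rk$ vertices, containing the root and closed under
lowest common ancestors, with the following property. Every component $P$ of
$T-K$ stores fewer than $\theta$ replicas, and at most one vertex of $K$ has
its parent in $P$.
\end{lemma}

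\begin{proof}
Scan the vertices from the leaves upwards. If the subtree of the current vertex
stores at least $\theta$ unclaimed replicas, mark the vertex and claim them
all. At most $rn/\theta\le rk$ vertices are marked. Adding their pairwise
lowest common ancestors and the root gives a set $K$ of size at most $2rk$ that
is closed under lowest common ancestors.

The replicas in a component $P$ were all unclaimed when its highest vertex was
scanned. That vertex was not marked, so there are fewer than $\theta$ of them.
If two vertices of $K$ had their parents in $P$, then their lowest common
ancestor would lie in $P$, a contradiction.
\end{proof}

For the last lemma, recall \emph{conformal decomposition}~\cite{amo}. The
difference of two integral flows is a sum of simple unit paths and cycles that
traverse an arc forwards only where the difference is positive, and backwards
only where it is negative. The paths lead from vertices where the difference
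has net outflow to vertices where it has net inflow. The \emph{net demand} of a
vertex is its demand minus its supply.

\begin{lemma}[Monotonicity Lemma]\label{lem:mono}
Consider a network with finite integral arc bounds and integral costs. Perturb
the cost of the $i$-th arc by adding $2^{-i}$, for $i=1,2,\dots$.
\begin{enumerate}
\item[(a)] For all feasible integral net demands, there is a unique integral
flow of minimum perturbed cost. This \emph{canonical} flow is computable in
polynomial time and is also optimal for the original costs.
\item[(b)] Suppose the net demand of a vertex $u$ is lowered and that of a
vertex $v$ is raised by the same integer, and the network stays feasible. Then
the canonical flow does not increase on any arc that enters $u$ or leaves $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
The perturbation changes the cost of a simple cycle by a nonzero amount of
absolute value less than one. So no such cycle has perturbed cost zero, and a
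cycle of negative original cost stays negative. The second fact shows that a
perturbed optimum is an original optimum. The perturbed costs have polynomially
many bits, so an optimum can be found in polynomial time.

Let $\varphi$ and $\varphi'$ be perturbed optima for two demand vectors, which
may be equal. Suppose a conformal decomposition of $\varphi'-\varphi$ contained
a cycle $C$. Then $\varphi+C$ and $\varphi'-C$ would be feasible for the
respective demands, and one of them would be an improvement. So the
decomposition consists of paths only.

For equal demands there are no paths, which proves uniqueness. In (b), all
paths are simple and lead from $u$ to $v$, so none of them enters $u$ or leaves
$v$.
\end{proof}

\section{Related Work}\label{sec:relwork}

Virtual clusters were proposed by Ballani et al.~\cite{oktopus}. The closest
work to ours is that of Fuerst, Pacut and Schmid~\cite{source} and its
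continuations~\cite{icnp,tcs}. These papers classify variants of replica-aware
embedding as polynomial or NP-hard, using flows, matchings and dynamic
programming for the polynomial cases. We know of no published approximation
scheme, and no published bound on the running time of one, when placement,
replica selection and the inter-connect are optimized together.

For star-shaped clusters without data, Rost, Fuerst and Schmid~\cite{stars}
guess the center and solve a minimum-cost flow problem. Our choice of the root
follows the same pattern. General virtual network embedding is
inapproximable~\cite{rs}. On trees it can be solved in time exponential in the
number of virtual nodes~\cite{figiel}.

The quantity $Q$ in~\eqref{eq:rack} has been studied in its own right. Cardinal
and Dumeunier~\cite{cd} show that the best polynomial-time ratio for maximizing
it is $2$, unless $\mathrm{P}=\mathrm{NP}$. This is consistent with
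Theorem~\ref{thm:alg}, as $Q$ may be much smaller than the footprint. With two
replicas, maximizing $Q$ is a graph orientation problem, and its NP-hardness
follows from Cardinal, Fiorini and Joret~\cite{cfj}. What we need from
Lemma~\ref{lem:two} is the size of the gap. Manurangsi~\cite{manurangsi} proves
tight running-time bounds under Gap-ETH for the related maximum coverage
problem. Grouping clauses and listing their satisfying assignments is a
standard step in that line of work, as is creating a gap with a code. Gap
hardness under hypotheses like H is recorded in~\cite{sh}, where it is credited
to Manurangsi.

Several tools in our algorithm are classical. Linearizing a concave objective
at a guessed point also underlies sampling methods for variance-based
clustering~\cite{iki}. Guessing among all servers in that way leads to running
times of the form $N^{O(1/\varepsilon)}$. Partitions of trees into pieces with
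two boundary points go back to Frederickson~\cite{fred}. The Monotonicity Lemma
is a simple case of the theory of substitutes in network flows~\cite{gv}. The
new ingredient is the Reservation Lemma, which replaces the base $N$ by $r$.

\section{Summary and Conclusion}

We studied replica-aware embedding with one chunk per node, on uncapacitated
trees and on capacitated trees with local access. In both settings the
footprint can be approximated within $1+\varepsilon$ in time
$r^{O(1/\varepsilon)}N^{O(1)}$. For two replicas, the hardness result
of~\cite{source} extends under Hypothesis~H to the ratio
$1+1/(\log N)^{1+\eta}$, whereas the ratio $1+1/\log N$ is attainable in
polynomial time. The upper and lower bounds differ by the arbitrarily small
power $\eta$. We have not optimized the constant in the exponent, which is too
large for practical use.

\end{document}
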